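# Sharp Worst-Case Transferability of coVariance Neural Networks under Variance Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

coVariance neural networks (VNNs) use a covariance matrix as their graph, and one set of parameters can be run at any resolution. Sihag, Mateos, McMillan and Ribeiro bounded the change in output between resolutions by $O(m^{-(3\zeta/2-1)})$. In their model, the covariance matrices sample a Lipschitz graphon, and none of the $m$ features holds more than a share $\Omega m^{-\zeta}$ of the total variance, with $\zeta>2/3$.

We determine the worst-case error in this model up to constant factors, for every $\zeta\in(0,1]$ and every depth and width. We assume bounded Lipschitz inputs and filters, normalize by the largest eigenvalue, and impose the variance condition at the two resolutions compared, a large $m$ and at least $5m$. The worst case is over graphons of maximal variance one with a fixed, sufficiently large Lipschitz bound. For fixed depth and width, the regional outputs transfer uniformly if and only if $\zeta>1/2$, at the exact rate $m^{-(2\zeta-1)}$. The mean readout transfers for every $\zeta>0$.

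For graphons of smoothness $s\in[1,2]$ the threshold is $1/(1+s)$, and further smoothness does not take it below $1/3$. Without Lipschitz continuity transfer can fail for every $\zeta<1$, on a single graphon that is Hölder continuous of every order below one. Finally, for centered random inputs whose covariance is the Lipschitz graphon, the threshold disappears. The exact root-mean-square rates are then $m^{-\zeta/2}$ for regional outputs and $m^{-1/2}$ for the readout.

## 1 Introduction

The same phenomenon is often recorded with different numbers of features. Cortical thickness, for example, can be summarized over 100 or 500 regions of a brain atlas. A coVariance neural network (VNN) [3] can process both versions with the same parameters, since its filters are functions of the covariance matrix. It returns a *regional profile*, with one value per feature, and a *readout*, which is the mean of that profile. In the brain age study of Sihag, Mateos, McMillan and Ribeiro [1], the readout gives the prediction and the profile gives its anatomical interpretation.

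Unlike the nodes of an ordinary graph, features have variances. The theory in [1] accounts for them by assigning each feature an interval whose length is its share of the total variance. It requires every share to be at most $\Omega m^{-\zeta}$, a condition called $(\Omega,\zeta)$-dominance. Equivalently, the largest variance is at most $\Omega m^{1-\zeta}$ times the average variance. The resulting bound is $O(m^{-(3\zeta/2-1)})$ for $\zeta>2/3$. The same exponent appears in the journal version [2] and in the December 2026 extension to time series [4].

This paper finds how unequal the variances can be before transfer fails. The answer differs for the two outputs. Many features of small variance can act coherently on a few features of large variance and amplify details that the coarse resolution does not record. This can ruin the profile while barely moving the readout.

**Contributions:** The following results hold in the sampling model of Section 2.2. Worst cases are taken over graphons at each pair of resolutions.

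- **Exact transferability of VNNs.** For Lipschitz graphons and bounded Lipschitz inputs, Theorem 1 gives upper and lower bounds that match in the resolution, depth, width and filter Lipschitz constant. The profile has threshold $\zeta=1/2$, and the readout has none. No recalibration of the coarse output avoids the lower bounds.
- **The role of smoothness.** The profile threshold is $1/(1+s)$ for smoothness $s\in[1,2]$, and remains $1/3$ beyond that (Theorem 2). For $\zeta<1$, Lipschitz continuity cannot be weakened to Hölder continuity (Theorem 3).
- **The role of centering.** Centered inputs whose covariance is the Lipschitz graphon transfer in mean square for every $\zeta>0$, at rates that we determine (Theorem 4).

**Related Literature.** Transferability of graph neural networks has been studied through graphons [5, 8, 10], sampling from latent spaces [6, 7], and continuity on limit spaces [9]. Maskey, Levie and Kutyniok [8] use operator Lipschitz estimates to avoid eigengap assumptions, and we follow them in this. When such bounds are applied to a VNN, their constants grow with the spread of the variances. Our subject is the exact size of that growth. Covariance networks on Hilbert spaces are developed in [11], and failures of continuity across resolutions for general graph networks are studied in [12].

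The closest works are [1, 2, 4], which give upper bounds only. We use their model, whose node-weighted representation comes from [13]. We know of no earlier lower bound under dominance. Our proofs also use three classical devices: the Hilbert–Schmidt inequality for Lipschitz functions of operators [14], interpolation of Landau–Kolmogorov type, and perturbations that vanish at all sample points, as in information-based complexity [15].

## 2 coVariance Neural Networks

### 2.1 Architecture

Let $C$ be an $m\times m$ covariance matrix with positive diagonal. As in the experiments of [1], the network runs on
$$S=C/\lambda_{\max}(C).$$
A coVariance filter with frequency response $h:[0,1]\to\mathbb R$ is the matrix $h(S)$. A VNN with $L$ layers, $F$ outputs per layer and input $x^0_1=x\in\mathbb R^m$ computes
$$x^\ell_f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}h^\ell_{fg}(S)\,x^{\ell-1}_g\Big),\qquad F_0=1,\quad F_1=\dots=F_L=F,$$
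where $\sigma$ acts entrywise. The readout $\hat y_m$ is the unweighted mean of all entries of $x^L_1,\dots,x^L_F$.

### 2.2 Transferability of VNNs

Put $T=\operatorname{tr}C$, $\rho_0=0$ and $\rho_i=T^{-1}\sum_{k\le i}C_{kk}$. The *cells* of $C$ are $U_1=[0,\rho_1]$ and $U_i=(\rho_{i-1},\rho_i]$ for $i\ge2$. A vector $x$ is represented by the step function $y_x$ that equals $x_i$ on $U_i$. Likewise, $W_C$ equals $C_{ik}$ on $U_i\times U_k$. The *profile* $y_m[f]$ is the step function of $x^L_f$.

**Definition 1 (Covariance graphon and realization).** A covariance graphon is a continuous, symmetric, positive semidefinite kernel $W$ on $[0,1]^2$ whose diagonal $d(u)=W(u,u)$ has maximum $1$. A matrix $C$ with positive diagonal is a *realization* of $W$ if $C_{ik}=W(\rho_i,\rho_k)$ for all $i,k$.

Rescaling $W$ changes neither the cells nor $S$. The condition $\max d=1$ therefore only fixes the unit in which smoothness is measured.

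We compare two resolutions $m_1\le m_2$ under the following assumptions. Up to normalization, they are those of [1] as listed in [4]. The constants $\Omega,\alpha,B$ are at least $1$, and $\zeta\in(0,1]$.

- **A1 (Dominance).** $\max_i[C_m]_{ii}/\operatorname{tr}C_m\le\Omega m^{-\zeta}$ for $m\in\{m_1,m_2\}$.
- **A2 (Lipschitz graphon).** $|W(u,v)-W(u',v')|\le\alpha(|u-u'|+|v-v'|)$.
- **A3 (Sampling).** $C_{m_1}$ and $C_{m_2}$ are realizations of the covariance graphon $W$.
- **A4 (Inputs).** At each resolution $x_i=y(\rho_i)$, for one $\alpha$-Lipschitz function $y:[0,1]\to[-1,1]$.
- **A5 (Network).** Every response satisfies $|h|\le1$ and is $B$-Lipschitz on $[0,1]$. The activation is $1$-Lipschitz, with $\sigma(0)=0$.

**Formal Problem Statement.** For one network run at both resolutions, let
$$D_{\rm prof}=\max_f\|y_{m_1}[f]-y_{m_2}[f]\|_2,\qquad D_{\rm read}=|\hat y_{m_1}-\hat y_{m_2}|.$$
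Given $m_1,m_2,L,F$, determine the suprema $\mathcal E_{\rm prof}$ and $\mathcal E_{\rm read}$ of these errors over all instances satisfying A1–A5.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha$ and $\Omega$. "Large $m_1$" means $m_1\ge m_0(\alpha,\Omega,\zeta)$. The number $\alpha_0$ is an absolute constant.

**Theorem 1 (Exact transferability of VNNs).** *Let $\alpha\ge\alpha_0$, let $m_1$ be large, and let $m_2\ge5m_1$. Put*
$$\epsilon(m)=\min\{m^{-(3\zeta-1)/2},\,m^{-\zeta/2}\}.$$
*Then, for all $L,F,B\ge1$,*
$$\mathcal E_{\rm read}\asymp F^{L-1}\min\{1,LB\,\epsilon(m_1)\},\qquad \mathcal E_{\rm prof}\asymp m_1^{(1-\zeta)/2}F^{L-1}\min\{1,LB\,\epsilon(m_1)\}.$$
*The upper bounds hold for all $\alpha\ge1$ and $m_2\ge m_1$.*

*The lower bounds are witnessed by two graphons of rank two, the input $y\equiv1$, and a ReLU network with polynomial filters, all chosen for the given parameters. The two instances have the same matrix $C_{m_1}$, yet their outputs at resolution $m_2$ differ by the stated orders.*

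*Proof.* See Appendices B and D.1. ∎

For fixed $L,F,B$ and $m=m_1$, the theorem reads as follows.

| Range | Profile bound in [1] | Exact profile error | Exact readout error |
|---|---|---|---|
| $2/3<\zeta\le1$ | $m^{-(3\zeta/2-1)}$ | $m^{-(2\zeta-1)}$ | $m^{-(3\zeta-1)/2}$ |
| $1/2<\zeta\le2/3$ | none | $m^{-(2\zeta-1)}$ | $m^{-(3\zeta-1)/2}$ |
| $0<\zeta\le1/2$ | none | $m^{1/2-\zeta}$ | $m^{-\zeta/2}$ |

Since the two instances look identical at resolution $m_1$, the lower bounds apply to every rule that predicts the fine output from the coarse data and the network.

**Remark 1 (Dominance is a condition at finite resolution).** For a Lipschitz graphon with $d>0$, set
$$M=\int_0^1\frac{du}{d(u)}.$$
In fine realizations, $M$ approximates the ratio of the largest variance to the average variance. Under A2–A5 and $m_2\ge m_1\ge10\alpha M$, Appendix B proves
$$D_{\rm prof}\lesssim LBF^{L-1}\frac{M^2}{m_1},\qquad D_{\rm read}\lesssim LBF^{L-1}\sqrt{\frac M{m_1}}.\tag{1}$$
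It also shows that dominance at any one resolution with $m^\zeta\ge16\alpha\Omega$ forces $d>0$ and $M\le2\Omega m^{1-\zeta}$.

Thus one *fixed* Lipschitz graphon with a dominant sequence of realizations eventually transfers at rate $1/m_1$, with a constant depending on $M$. If dominance is required at every integer $m$, then $M$ is bounded in terms of $\alpha,\Omega,\zeta$. Theorem 1 describes what dominance guarantees at the resolutions actually used, and its extremal graphons necessarily depend on $m_1$. In terms of $M$, the profile needs $m_1\gg M^2$ features in the worst case, whereas $m_1\gg M$ suffices for the readout.

### 2.3 Mathematical Foundations of Transferability

Write $\mathcal T_K$ for the integral operator on $L^2[0,1]$ with kernel $K$. In [1, Appendix C], $\mathcal T_{W_C}y_x$ is taken to represent $Cx$. Direct integration shows that it represents
$$C\operatorname{diag}(C)\,x/\operatorname{tr}C.$$
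The two maps are proportional only when all variances are equal.

The distinction affects the answer. We have $\|W_C-W\|_\infty\le2\alpha\Omega m^{-\zeta}$, so $\mathcal T_{W_C}$ converges at rate $m^{-\zeta}$. By Theorem 1, the VNN does not attain that rate uniformly for any $\zeta<1$. The cells of [1] do represent a VNN exactly, once covariances are replaced by correlations.

**Lemma 1 (VNNs and correlation graphons).** *Let $a_C=\sqrt{C_{ii}}$ on $U_i$, and define*
$$R_C(u,v)=\frac{W_C(u,v)}{a_C(u)a_C(v)},\qquad Jx=\frac{y_x}{a_C},\qquad A_C=\frac{\mathcal T_{R_C}}{\|\mathcal T_{R_C}\|}.$$
*Then $A_C$ has spectrum in $[0,1]$, and*
$$\|Jx\|_2^2=\frac{\|x\|^2}{T},\qquad Jh(S)=h(A_C)J,\qquad J\sigma(x)=\frac{\sigma(a_CJx)}{a_C}.$$

*Proof.* See Appendix A. ∎

In particular, a ReLU VNN is a graphon neural network on the correlation graphon, with each input divided by its standard deviation. Our upper bounds start from this identity. They imply the rate stated in [1] for the network as it is implemented.

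## 3 Results on Smoothness and Centering

### 3.1 Smoothness lowers the threshold, but only to 1/3

Let $\mathcal W_1(\alpha)$ be the class of covariance graphons satisfying A2. For $1<s\le2$, let $\mathcal W_s(\alpha)$ consist of those that also have a partial derivative with
$$|\partial_1W(u,v)-\partial_1W(u',v')|\le\alpha\big(|u-u'|^{s-1}+|v-v'|^{s-1}\big).$$
Define
$$r_s(m)=\min\big\{m^{(1-(1+s)\zeta)/s},\ m^{(1-(1+s)\zeta)/2}\big\}.$$
This tends to zero exactly when $\zeta>1/(1+s)$.

**Theorem 2 (Smooth graphons).** *Let $s\in[1,2]$ and let $m_1$ be large.*

*(a) Under A1–A5 with $W\in\mathcal W_s(\alpha)$, we have $D_{\rm prof}\lesssim LBF^{L-1}r_s(m_1)$.*

*(b) Fix the network $x\mapsto\mathrm{ReLU}(Sx)$ and the input $y(u)=(4u-3)_+$. For every $m_2\ge5m_1$, some $W\in\mathcal W_s(\alpha_0)$ has realizations satisfying A1 with $\Omega=1$ and $D_{\rm prof}\gtrsim r_s(m_1)$.*

*If $\zeta\le1/(1+s)$, the coarse output in this example vanishes on features holding at least $1/8$ of the total variance. The fine profile has average $\gtrsim r_s(m_1)\ge1$ on each of their cells.*

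*(c) In the setting of (b), the bound $D_{\rm prof}\gtrsim r_2(m_1)=m_1^{(1-3\zeta)/2}$ is attained by infinitely differentiable graphons whose derivatives of each order $k$ are bounded by a constant depending only on $k$.*

*Proof.* See Appendices B and D.2. ∎

### 3.2 Hölder continuity does not suffice

The formula $1/(1+s)$ does not extend to $s<1$. Below Lipschitz continuity, transfer can fail along the realizations of one fixed graphon.

**Theorem 3 (Failure on a fixed graphon).** *There is a covariance graphon $W$, Hölder continuous of every order $s<1$, with realizations $C_{n_k}$ of sizes $n_k\to\infty$ such that:*

1. *Every cell of $C_{n_k}$ has length at most $(\ln n_k)/n_k$. Hence, for every $\zeta<1$, the sequence is $(\Omega,\zeta)$-dominant for some $\Omega$.*
2. *$W_{C_{n_k}}\to W$ uniformly.*
3. *For the network $x\mapsto\mathrm{ReLU}(Sx)$ and the input $y\equiv1$, the $L^2$ norms of the profiles tend to infinity.*

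*Proof.* See Appendix E. ∎

### 3.3 Centered inputs have no threshold

A4 lets a feature of very small variance take a value of order one, as happens with uncentered measurements. We now consider centered data whose covariance is $W$ itself. Their sample paths need not be Lipschitz.

**Theorem 4 (Centered data).** *Assume A1–A3 and A5, with $m_1$ large. At both resolutions let $x_i=X(\rho_i)$, where $X$ is a centered random field with covariance $W$. Then, for every $\zeta\in(0,1]$,*
$$(\mathbb ED_{\rm prof}^2)^{1/2}\lesssim LBF^{L-1}m_1^{-\zeta/2},\qquad(\mathbb ED_{\rm read}^2)^{1/2}\lesssim LBF^{L-1}m_1^{-1/2}.$$
*If $\alpha\ge\alpha_0$ and $m_2\ge5m_1$, each of these powers of $m_1$ is attained by the identity network and a Gaussian field depending on $m_1$.*

*Proof.* See Appendices B and D.3. ∎

## 4 Discussion

Unequal variances separate the transfer of a prediction from the transfer of its interpretation. In Theorem 1 the two worst-case errors differ by the factor $m^{(1-\zeta)/2}$. For $\zeta\le1/2$, the readouts at two resolutions agree in the limit even though the profiles can stay apart. The same is then true of the regional residuals of [1], which subtract the readout from the profile. In our examples, the affected features hold a constant share of the variance but form only an $O(m^{\zeta-1})$ fraction of all features, so an unweighted mean barely sees them.

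These are worst-case statements for ensemble covariance matrices sampled exactly on an interval. They make no claim about any particular neuroimaging dataset. The filters attaining the factor $LB$ in Theorem 1 have unrestricted degree, so the optimal dependence on depth at fixed degree is not determined here. Neither is the exact readout rate for $s>1$.

## Appendix A. Graphon Information Processing

For $u\in U_i$, write $\bar u=\rho_i$. When two resolutions are present, write $\bar u_1$ and $\bar u_2$. In a realization,
$$0\le\bar u-u\le d(\bar u)/T\le1/T.$$

**Proof of Lemma 1.** The norm identity follows from $|U_i|=C_{ii}/T$. On $U_i$,
$$\mathcal T_{R_C}Jx=\sum_k\frac{C_{ik}}{\sqrt{C_{ii}C_{kk}}}\cdot\frac{x_k}{\sqrt{C_{kk}}}\cdot\frac{C_{kk}}T=\frac{(Cx)_i}{T\sqrt{C_{ii}}}.$$
Thus $\mathcal T_{R_C}J=JC/T$. The operator $\mathcal T_{R_C}$ vanishes on the orthogonal complement of the range of $J$. It is therefore positive semidefinite with norm $\lambda_{\max}(C)/T$, and $A_CJ=JS$. Applying this to eigenvectors of $S$ gives the filter identity. The last identity is the definition of $J$. ∎

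**Lemma 2 (Grids).**

*(a) For every continuous $d:[0,1]\to(0,\infty)$ and every $m$, there are $T>0$ and $0=\rho_0<\dots<\rho_m=1$ with $\rho_i-\rho_{i-1}=d(\rho_i)/T$. Every covariance graphon with diagonal $d$ has a realization on this grid, with trace $T$.*

*(b) A realization of $W\in\mathcal W_1(\alpha)$ with size $m$ and trace $T$ satisfies*
$$\Big|\frac{d(u)}{d(\bar u)}-1\Big|\le\frac{2\alpha}T,\qquad T\ge\frac1{\max_i|U_i|}-2\alpha.$$
*If $d>0$, which is automatic when $T>2\alpha$, then $|T-m/M|\le2\alpha$.*

*Proof.* (a) For a probability vector $p$, put $\rho_i=p_1+\dots+p_i$. The map $p\mapsto\big(d(\rho_i)/\sum_kd(\rho_k)\big)_i$ is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point, whose entries are positive.

(b) The diagonal is $2\alpha$-Lipschitz and $d(\rho_i)=T|U_i|$. Hence
$$(T-2\alpha)|U_i|\le d(u)\le(T+2\alpha)|U_i|\qquad(u\in U_i).$$
This is the first claim. Taking $u$ with $d(u)=1$ gives the second. Dividing by $d(u)|U_i|$ and integrating over all cells gives $(T-2\alpha)M\le m\le(T+2\alpha)M$. ∎

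The next lemma uses positive semidefiniteness to improve the modulus of continuity where the variance is small.

**Lemma 3 (Increments).** *For $W\in\mathcal W_s(\alpha)$ and $t=|u-u'|$,*
$$|W(u,v)-W(u',v)|\le5\alpha\min\{t^{s/2}d(v)^{1/2},\ t\,d(v)^{1-1/s}\}.$$

*Proof.* Let $\Gamma(u,u')=d(u)+d(u')-2W(u,u')$. Then $\Gamma\le2\alpha t^s$. For $s=1$ this follows from A2. For $s>1$ it follows from
$$\Gamma(u,u')=\int_u^{u'}\big[\partial_1W(w,u')-\partial_1W(w,u)\big]\,dw.$$
The Cauchy–Schwarz inequality for $W$ now gives
$$|W(u,v)-W(u',v)|\le\sqrt{\Gamma(u,u')\,d(v)}\le\sqrt{2\alpha t^sd(v)},\tag{2}$$
which proves the first bound.

The second bound is A2 when $s=1$, and is trivial when $d(v)=0$. Otherwise put $\tau=d(v)^{1/s}/2\le1/2$. For each $w$, one of $w\pm\tau$ lies in $[0,1]$. Taylor's formula and (2) give
$$\tau|\partial_1W(w,v)|\le\sqrt{2\alpha\tau^sd(v)}+\alpha\tau^s\le(\sqrt{2\alpha}+\alpha)\,d(v).$$
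So $|\partial_1W(w,v)|\le5\alpha\,d(v)^{1-1/s}$. ∎

**Lemma 4 (Correlation graphons).** *Let $C$ realize $W\in\mathcal W_s(\alpha)$ with trace $T\ge8\alpha$. Put $R(u,v)=W(u,v)/\sqrt{d(u)d(v)}$ and*
$$\varepsilon=\min\{T^{-s/2},\ M^{1/s-1/2}/T\}.\tag{3}$$
*Then $\|R_C-R\|_2\lesssim\varepsilon$ and $\|\mathcal T_{R_C}\|\ge1/(16\alpha)$.*

*Proof.* Since $M\ge1$ and $s\le2$, we have $\varepsilon\ge1/T$. Write
$$R_C-R=\frac{W(\bar u,\bar v)-W(u,v)}{\sqrt{d(\bar u)d(\bar v)}}+R(u,v)\Big(\sqrt{\frac{d(u)d(v)}{d(\bar u)d(\bar v)}}-1\Big).$$
By Lemma 2 and $|R|\le1$, the second term is at most $2\alpha/T$ in absolute value.

In the first term, change one variable at a time and apply Lemma 3. Since $\bar u-u\le d(\bar u)/T$ and $d(\bar u)\asymp d(u)\le1$, its absolute value is $\lesssim G(u)+G(v)$, where
$$G(v)=\min\{T^{-s/2},\ T^{-1}d(v)^{1/2-1/s}\}.$$
As $0\le2/s-1\le1$, Jensen's inequality gives $\int(1/d)^{2/s-1}\le M^{2/s-1}$. Hence $\|G\|_2\le\varepsilon$.

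For the last claim, take an interval $I\subset[0,1]$ of length $1/(8\alpha)$ containing a point $u^*$ with $d(u^*)=1$. For $u\in I$ we have $|\bar u-u^*|\le1/(4\alpha)$. Thus $R_C\ge W_C\ge1/2$ on $I\times I$. Testing on the indicator of $I$ gives $\|\mathcal T_{R_C}\|\ge|I|/2$. ∎

## Appendix B. Proof of the Upper Bounds

A subscript $j\in\{1,2\}$ refers to resolution $m_j$.

**Proposition 1.** *Let two realizations of $W\in\mathcal W_s(\alpha)$ have $T:=\min(T_1,T_2)\ge8\alpha$, and define $\varepsilon$ by (3). For arbitrary inputs $x_{m_1},x_{m_2}$, put*
$$N_0=\max_j\|J_jx_{m_j}\|_2,\qquad e_0=\|J_1x_{m_1}-J_2x_{m_2}\|_2.$$
*Under A5, with a constant depending only on $\alpha$,*
$$D_{\rm prof}+\sqrt M\,D_{\rm read}\lesssim F^{L-1}\min\{N_0,\ e_0+LB\varepsilon N_0\}.$$

*Proof.* Put $\theta=2\alpha/T\le1/4$, so that $\theta\lesssim\varepsilon$. Lemma 2 gives
$$|a_1/a_2-1|\le2\theta,\qquad|a_2/a_1-1|\le2\theta,\qquad\Big|\frac{m_j}{MT_j}-1\Big|\le\theta.\tag{4}$$

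*Filters.* Let $\Lambda_j=\|\mathcal T_{R_j}\|$. We have $\|R_j\|_2\le1$ and $|\Lambda_1-\Lambda_2|\le\|R_1-R_2\|_2$. By Lemma 4,
$$\|A_1-A_2\|_{\rm HS}\le\frac{\|R_1-R_2\|_2}{\Lambda_1}+\frac{|\Lambda_1-\Lambda_2|}{\Lambda_1\Lambda_2}\lesssim\varepsilon.$$
Take complete orthonormal eigenbases $(\varphi_i,\lambda_i)$ of $A_1$ and $(\varphi'_k,\lambda'_k)$ of $A_2$. Then
$$\langle\varphi_i,(h(A_1)-h(A_2))\varphi'_k\rangle=(h(\lambda_i)-h(\lambda'_k))\langle\varphi_i,\varphi'_k\rangle.$$
Squaring and summing gives the classical bound [14]
$$\|h(A_1)-h(A_2)\|_{\rm HS}\le B\|A_1-A_2\|_{\rm HS}\lesssim B\varepsilon.$$

*Activations.* The map $t\mapsto\sigma(a_jt)/a_j$ is $1$-Lipschitz and fixes zero. By (4) and $|\sigma(t)|\le|t|$,
$$\Big|\frac{\sigma(a_1t)}{a_1}-\frac{\sigma(a_2t)}{a_2}\Big|\le2\Big|1-\frac{a_2}{a_1}\Big|\,|t|\le4\theta|t|.$$

*Layers.* Lift the outputs of layer $\ell$ by $J_1$ and $J_2$. Let $N_\ell$ be the largest norm of a lifted output, and $e_\ell$ the largest distance between corresponding lifted outputs. Lemma 1 and the preceding bounds give
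$$N_\ell\le F_{\ell-1}N_{\ell-1},\qquad e_\ell\le F_{\ell-1}\big(e_{\ell-1}+O(B\varepsilon)N_{\ell-1}\big).$$
Hence $N_L\le F^{L-1}N_0$ and $e_L\lesssim F^{L-1}(e_0+LB\varepsilon N_0)$.

*Outputs.* A profile is $a_j$ times a lifted output, and $a_j\le1$. Therefore
$$D_{\rm prof}\le\min\{2N_L,\ e_L+2\theta N_L\}.$$
The mean of $x\in\mathbb R^{m_j}$ equals $\langle J_jx,w_j\rangle$, where $w_j=T_j/(m_ja_j)$. By (4), $\|w_j\|_2^2=T_j/m_j\lesssim1/M$ and $|w_1/w_2-1|\lesssim\theta$. Therefore
$$\sqrt M\,D_{\rm read}\lesssim\min\{N_L,\ e_L+\theta N_L\}.$$
Substituting the bounds on $N_L$ and $e_L$ finishes the proof. ∎

**Consequences of dominance.** Suppose $m_1^\zeta\ge16\alpha\Omega$. Lemma 2 gives $T_1\ge m_1^\zeta/\Omega-2\alpha>2\alpha$, so $d>0$. It then gives $T_2\ge m_2/M-2\alpha\ge T_1-4\alpha$ and $M\le m_1/(T_1-2\alpha)$. Together with (4),
$$T\ge\frac{m_1^\zeta}{2\Omega}\ge8\alpha,\qquad M\le2\Omega m_1^{1-\zeta},\qquad MT\ge\tfrac45m_1.\tag{5}$$

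**Upper bounds in Theorems 1 and 2.** Under A4 we have $N_0^2\le\max_jm_j/T_j\lesssim M$. Also $|y(\bar u_1)-y(\bar u_2)|\le\alpha/T$, so (4) gives $e_0\lesssim\sqrt M/T\le\varepsilon\sqrt M$. Proposition 1 yields
$$M^{-1/2}D_{\rm prof}+D_{\rm read}\lesssim F^{L-1}\min\{1,LB\varepsilon\}.\tag{6}$$
For $s=1$, (5) gives $\varepsilon\lesssim\epsilon(m_1)$ and $\sqrt M\lesssim m_1^{(1-\zeta)/2}$. This proves the upper bounds in Theorem 1. For general $s$,
$$\sqrt M\,\varepsilon=\min\{\sqrt M\,T^{-s/2},\ M^{1/s}/T\}\lesssim r_s(m_1),$$
which proves Theorem 2(a).

If instead we assume $m_1\ge10\alpha M$, Lemma 2 gives $T\ge4m_1/(5M)\ge8\alpha$. Then (6) with $s=1$ gives (1).

**Upper bounds in Theorem 4.** Lemma 1 gives $\mathbb E\|J_jx_{m_j}\|_2^2=1$, so $\mathbb EN_0^2\le2$. Moreover,
$$\mathbb E|X(\bar u_1)-X(\bar u_2)|^2=\Gamma(\bar u_1,\bar u_2)\le2\alpha|\bar u_1-\bar u_2|\lesssim d(u)/T.$$
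Divide by $a_1(u)^2\asymp d(u)$, integrate, and use (4) to obtain $\mathbb Ee_0^2\lesssim1/T$. Since $\varepsilon\le T^{-1/2}$, Proposition 1 bounds the two root-mean-square errors by constant multiples of
$$LBF^{L-1}T^{-1/2}\qquad\text{and}\qquad LBF^{L-1}(MT)^{-1/2}.$$
Now apply (5). ∎

## Appendix C. A Family of Graphons with Common Cells

In Appendices C and D, $m=m_1$ is large in terms of $\zeta$, and $m_2\ge5m$. All implied constants are absolute. We choose $\alpha_0\ge4$ larger than the absolute Lipschitz and Hölder constants that occur.

Fix three infinitely differentiable functions:

- $\chi:[0,1]\to[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$.
- $\vartheta_0:[0,1]\to[0,\pi/2]$, equal to $0$ on $[0,7/10]$ and to $\pi/2$ on $[3/4,1]$.
- $b:\mathbb R\to[0,1]$, of period $1$, vanishing near the integers, with $b(t)=t$ on $[1/8,7/8]$.

Put $\delta=m^{\zeta-1}$ and $a=\sqrt\delta+(1-\sqrt\delta)\chi$. For a continuous function $\vartheta$, define
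$$W_\vartheta(u,v)=a(u)a(v)\cos(\vartheta(u)-\vartheta(v)).$$
This is the Gram kernel of $a(u)(\cos\vartheta(u),\sin\vartheta(u))$, so it is a covariance graphon of rank at most two. Its diagonal $d=a^2\in[\delta,1]$ does not depend on $\vartheta$.

By Lemma 2(a), fix grids of sizes $m_1$ and $m_2$ for this diagonal. They serve every $\vartheta$. Since $T_j\ge\delta m_j\ge m_j^\zeta$, A1 holds with $\Omega=1$.

We have $1/(2\delta)\le M\le1/\delta$. Lemma 2(b), applied to the graphon $a(u)a(v)$, gives $T_j=m_j/M+O(1)$. Thus
$$m^\zeta\le T_1\le3m^\zeta,\qquad T_2\ge4T_1,\qquad T_2\ge\delta m_2.\tag{7}$$
The coarse grid points in $[0,1/4]$ are exactly the multiples of $1/T_1$ in that interval. Those in $[3/4,1]$ differ from $1$ by multiples of $\delta/T_1$.

For $0<\kappa\le1$ and $\omega\ge4$, define
$$I_\omega=\big[0,\lfloor\omega/4\rfloor/\omega\big],\qquad\psi(u)=\psi_{\kappa,\omega}(u)=\kappa\,b(\omega u)\,\mathbf 1_{I_\omega}(u).$$
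The function $\psi$ is smooth, and $1/8\le|I_\omega|\le1/4$.

**Lemma 5 (Regularity).** *If $\kappa(\kappa+\sqrt\delta)\omega^s\le32$, then $W_{\vartheta_0}$ and $W_{\vartheta_0+\psi}$ belong to $\mathcal W_s(\alpha_0)$.*

*Proof.* The derivatives of $W_{\vartheta_0}$ of each order are bounded independently of $\delta$. We have $W_{\vartheta_0+\psi}(u,v)=p(u)p(v)+q(u)q(v)$, where
$$p=a\cos\vartheta_0-(1-\cos\psi),\qquad q=\sqrt\delta\sin\vartheta_0+\sin\psi.\tag{8}$$
For $k=0,1,2$, the $k$th derivative of $\sin\psi$ is $O(\kappa\omega^k)$, and that of $1-\cos\psi$ is $O(\kappa^2\omega^k)$.

Put $\eta=\kappa(\kappa+\sqrt\delta)$. The partial derivatives of order $k\le2$ of $E=W_{\vartheta_0+\psi}-W_{\vartheta_0}$ are then $O(\eta\omega^k)$. So $E$ has Lipschitz constant $O(\eta\omega)=O(1)$. Over a distance $t$, the derivative $\partial_1E$ changes by
$$O(\eta\omega\min\{1,\omega t\})=O(\eta\omega^st^{s-1})=O(t^{s-1}).\qquad∎$$

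**Lemma 6 (A hidden perturbation).** *If $\omega=T_1$, then $\psi$ vanishes on the coarse grid. On at least half of each coarse cell in $I_\omega$, we have $\psi(\bar u_2)\ge\kappa/8$.*

*Proof.* The coarse cells in $I_\omega$ are the periods of $b(\omega u)$, which gives the first claim. By (7), $0\le\omega(\bar u_2-u)\le1/4$. If the fractional part of $\omega u$ lies in $[1/8,5/8]$, that of $\omega\bar u_2$ therefore lies in $[1/8,7/8]$. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 Theorem 1

Choose
$$\omega=T_1,\qquad\kappa=\min\{T_1^{-1/2},\ \delta^{-1/2}T_1^{-1}\}\asymp\epsilon(m).$$
Let $\vartheta^0=\vartheta_0$ and $\vartheta^1=\vartheta_0+\psi$. By Lemmas 5 and 6, the graphons $W_{\vartheta^0}$ and $W_{\vartheta^1}$ satisfy A2 and have the same coarse realization. We compare their fine realizations. In this subsection, $U_k$ denotes a fine cell, and a subscript $k$ denotes evaluation at its right endpoint.

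**Step 1: The second eigenvalue moves by order $\kappa$.** For $\nu\in\{0,1\}$, the fine matrix is $VV^{\sf T}$, where $V$ has rows $a_k(\cos\vartheta^\nu_k,\sin\vartheta^\nu_k)$. Put
$$Z_\nu=\sum_k|U_k|\,e^{2\mathrm i\vartheta^\nu_k}.$$
Since $a_k^2=T_2|U_k|$,
$$V^{\sf T}V=\frac{T_2}2\begin{pmatrix}1+\Re Z_\nu&\Im Z_\nu\\ \Im Z_\nu&1-\Re Z_\nu\end{pmatrix}.$$
The normalized fine matrix $S_\nu$ therefore has spectrum $\{0,\mu_\nu,1\}$, with
$$\mu_\nu=\frac{1-|Z_\nu|}{1+|Z_\nu|}.$$

As $m\to\infty$, both $Z_\nu$ tend to $Z_*=\int_0^1e^{2\mathrm i\vartheta_0}$, uniformly in $m_2$. By the choice of $\vartheta_0$, we have $|Z_*-0.45|\le0.05$ and $\Im Z_*>0$. For large $m$, it follows that
$$|Z_\nu-0.45|\le0.06,\qquad\Im Z_\nu\gtrsim1,\qquad\mu_\nu\in[0.3,0.45].\tag{9}$$

Let $\Psi=\sum_k|U_k|\psi_k$. Lemma 6 gives $\Psi\asymp\kappa$. Since $\vartheta_0=0$ on the support of $\psi$, we have $Z_1-Z_0=2\mathrm i\Psi+O(\kappa^2)$. Hence
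$$|Z_1|^2-|Z_0|^2=4\Psi\,\Im Z_0+O(\kappa^2)\asymp\kappa,$$
and so $\Delta:=\mu_0-\mu_1\asymp\kappa$.

**Step 2: Projection of the constant input.** Write $Z_1=|Z_1|e^{2\mathrm i\gamma}$. By (9), $1\lesssim\gamma\le0.07$, and we may assume $\kappa\le\gamma/2$. The eigenvector of $S_1$ for $\mu_1$ is $v=V(-\sin\gamma,\cos\gamma)^{\sf T}$. Thus
$$v_k=a_k\sin(\vartheta^1_k-\gamma),\qquad\|v\|^2=T_2(1-|Z_1|)/2.$$
Furthermore,
$$\langle v,\mathbf 1\rangle=\frac{T_2}{\sqrt\delta}\,\Sigma,\qquad\Sigma=\sum_k|U_k|\frac{\sqrt\delta}{a_k}\sin(\vartheta^1_k-\gamma).$$
Cells with right endpoint in $[3/4,1]$ have total length at least $1/4$. On them, the factor multiplying $|U_k|$ equals $\cos\gamma$. Elsewhere it is at least $-\sin\gamma$. Therefore
$$1\ge\Sigma\ge\tfrac14\cos\gamma-\tfrac34\sin\gamma\ge\tfrac18.$$

Let $\Pi$ be the orthogonal projection onto $v$. Then $\Pi\mathbf 1=\xi\delta^{-1/2}v$, where $\xi=2\Sigma/(1-|Z_1|)\in[1/4,5]$. This has three consequences.

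- (i) Every entry of $\Pi\mathbf 1$ is at most $5$. Indeed, $v_k>0$ requires $\vartheta^1_k>\gamma>\kappa$, and then $a_k=\sqrt\delta$.
- (ii) The mean of $\Pi\mathbf 1$ is $\xi\Sigma T_2/(\delta m_2)\ge1/32$.
- (iii) $\|y_{\Pi\mathbf 1}\|_2\gtrsim\delta^{-1/2}$, since $|v_k|\ge\sin(\gamma/2)$ on every cell meeting $[0,1/8]$.

**Step 3: The filter.** By the Weierstrass theorem, there is a polynomial $Q$ with $Q(\mu_0)=0$ whose derivative is within $1/4$ of the derivative of $\sin((\mu_0-\lambda)/\Delta)$ on $[0,1]$. Then $|Q|\le5/4$ on $[0,1]$, and $Q(\mu_1)\ge\sin1-1/4>1/2$. Set
$$P(\lambda)=\frac{\lambda(1-\lambda)Q(\lambda)^2}{\mu_1(1-\mu_1)Q(\mu_1)^2}.$$
This polynomial vanishes at $0,\mu_0,1$ and equals $1$ at $\mu_1$. On $[0,1]$ it satisfies $0\le P\lesssim1$ and $|P'|\lesssim1/\Delta$.

For a sufficiently small absolute constant $c_0\le1/5$, define
$$\tau=c_0\min\{1/L,\ B\Delta\},\qquad h=1-\tau P.$$
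Then $0\le h\le1$ and $|h'|\le B$ on $[0,1]$. Moreover,
$$h(S_0)=I,\qquad h(S_1)=I-\tau\Pi.$$

**Step 4: The network.** Let every filter be $h$, let $\sigma$ be ReLU, and take input $\mathbf 1$. Put $t_\ell=1-(1-\tau)^\ell$. For $\ell\le L$ we have $t_\ell\le L\tau\le1/5$, so $\mathbf 1-t_\ell\Pi\mathbf 1$ is nonnegative by (i). By induction, ReLU acts as the identity in every layer. The final outputs in the two instances are
$$F^{L-1}\mathbf 1\qquad\text{and}\qquad F^{L-1}(\mathbf 1-t_L\Pi\mathbf 1).$$
Here $t_L\ge L\tau/2\gtrsim\min\{1,LB\epsilon(m)\}$. By (ii), the readouts differ by $\gtrsim F^{L-1}t_L$. By (iii), the profiles differ by $\gtrsim F^{L-1}t_L\,m^{(1-\zeta)/2}$.

The coarse outputs coincide. For each of the two errors, one instance therefore incurs at least half of the corresponding difference. ∎

### D.2 Theorem 2

Use $W_{\vartheta_0+\psi}$ and $y(u)=(4u-3)_+$. In (8), $p=0$ and $q=\sqrt\delta$ on the support of $y$. At either resolution, it follows that
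$$(Sx)_i=K\delta^{-1/2}q(\rho_i),\qquad K=\frac{\operatorname{tr}C}{\lambda_{\max}(C)}\sum_k|U_k|\,y(\rho_k)\ge\int_0^1y=\frac18.$$
The inequality uses that $y$ is nondecreasing. As $q\ge0$, ReLU has no effect. On $I_\omega$, the profile at resolution $m_j$ is thus
$$K_j\,\delta^{-1/2}\sin\psi(\bar u_j),\qquad K_j\ge1/8.\tag{10}$$

**Part (b) for $\zeta\le1/(1+s)$.** Take
$$\omega=T_1,\qquad\kappa=\min\{T_1^{-s/2},\ \delta^{-1/2}T_1^{-s}\}.$$
Lemma 5 applies. Since $\delta\le m^{-s\zeta}$, we have $\kappa\asymp m^{-s\zeta/2}$. By Lemma 6 and (10), the coarse profile vanishes on $I_\omega$. The fine profile has average $\gtrsim\kappa\delta^{-1/2}\asymp r_s(m)$ on every coarse cell there. This proves both claims.

**An estimate for slower perturbations.** We claim that
$$\omega\le T_1/16\quad\Longrightarrow\quad D_{\rm prof}\gtrsim\delta^{-1/2}\kappa\omega/T_1.\tag{11}$$
Call a coarse cell *good* if it lies in an interval $[(k+\frac18)/\omega,(k+\frac34)/\omega]\subset I_\omega$ with $k$ an integer. Good cells have length $1/T_1\le1/(16\omega)$. They cover at least half of each period, so their total length is at least $1/16$.

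Let $u$ lie in the left half of a good cell, and put $u'=u+1/(2T_1)$. Both $\bar u_2$ and $\bar u'_2$ lie in an interval on which $\psi$ is linear with slope $\kappa\omega$. By (7),
$$\bar u'_2-\bar u_2\ge\frac1{2T_1}-\frac1{T_2}\ge\frac1{4T_1}.$$
Since $0\le\psi\le1$, (10) shows that the fine profile changes by $\gtrsim\delta^{-1/2}\kappa\omega/T_1$ from $u$ to $u'$. The coarse profile does not change. The error at one of the two points is therefore at least half this amount. Squaring and integrating proves (11).

**Part (b) for $\zeta>1/(1+s)$.** Take $\kappa=\sqrt\delta$ and $\omega=4\delta^{-1/s}$. Then $\kappa(\kappa+\sqrt\delta)\omega^s=2\cdot4^s\le32$, so Lemma 5 applies. Also $\omega/T_1\asymp r_s(m)\to0$. Now (11) gives $D_{\rm prof}\gtrsim r_s(m)$.

**Part (c).** Take $\kappa=1$ and $\omega=4$. Then $\vartheta_0+\psi$ is a fixed smooth function, so the derivatives of the graphon of each order are bounded independently of $m$ and $\zeta$. By (11), $D_{\rm prof}\gtrsim\delta^{-1/2}/T_1\asymp m^{(1-3\zeta)/2}$. ∎

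### D.3 Theorem 4

Use the identity network, with $L=F=1$, $h\equiv1$ and $\sigma(t)=t$. Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussians, and put $\kappa=T_1^{-1/2}$. Both fields below have variance $a^2$, so the grids of Appendix C apply.

**Profile.** Let $\psi=\psi_{\kappa,T_1}$ and
$$X=a(\xi_1\cos\psi+\xi_2\sin\psi).$$
Its covariance is $W_\psi$, and $|\partial_1W_\psi|\lesssim1+\kappa^2T_1\lesssim1$. By Lemma 6, the coefficient of $\xi_2$ vanishes in the coarse profile. In the fine profile it has $L^2$ norm $\gtrsim\kappa$. Hence $\mathbb ED_{\rm prof}^2\gtrsim\kappa^2\asymp m^{-\zeta}$.

**Readout.** Let $\omega=T_1/\delta$ and $\phi(u)=\psi_{\kappa,\omega}(1-u)$. Set
$$X=\xi_1a\cos\vartheta_0+\sqrt\delta\,\sin\vartheta_0\,(\xi_2\cos\phi+\xi_3\sin\phi).$$
The first term has a covariance with bounded derivatives. The second has covariance
$$\delta\sin\vartheta_0(u)\sin\vartheta_0(v)\cos(\phi(u)-\phi(v)),$$
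whose first derivatives are $O(1+\delta\kappa^2\omega)=O(1)$. Thus A2 holds.

The coefficient of $\xi_3$ is $\sqrt\delta\sin\phi$, which vanishes on the coarse grid. Fine cells meeting $[3/4,1]$ have length $\delta/T_2\le1/(4\omega)$. Hence $\phi(\bar u_2)\ge\kappa/8$ whenever $1-u\in I_\omega$ and the fractional part of $\omega(1-u)$ lies in $[3/8,7/8]$. The coefficient of $\xi_3$ in the fine readout is therefore
$$\frac{T_2}{\delta m_2}\sqrt\delta\int_0^1\sin\phi(\bar u_2)\,du\gtrsim\sqrt\delta\,\kappa\asymp m^{-1/2}.$$
So $\mathbb ED_{\rm read}^2\gtrsim1/m$. ∎

## Appendix E. Proof of Theorem 3

Let $\varpi(t)=t(2-\ln t)^2/4$ on $(0,1]$, with $\varpi(0)=0$. Its derivative is $(-\ln t)(2-\ln t)/4$, so $\varpi$ is increasing and concave. It also satisfies
$$\varpi(1)=1,\qquad\int_0^1\frac{dt}{\varpi(t)}=2,\qquad\varpi(t)=O(t^s)\ \text{ for every }s<1.$$

**The graphon.** We will choose $\ell_1=1/2$ and $0<\ell_{k+1}\le\ell_k/4$. Put $E_k=[\ell_k/2,\ell_k]$. For $1\le k\le\infty$, define
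$$g_k(u)=\varpi\Big(\min\Big\{u,\ 2\operatorname{dist}\Big(u,\bigcup_{j\le k}E_j\Big)\Big\}\Big),\qquad W_k(u,v)=\frac{uv+\min\{g_k(u),g_k(v)\}}2.$$
The kernel $\min\{t,t'\}$ is positive semidefinite, and $g_k(1)=1$. Hence $W_k$ is a covariance graphon, with diagonal $d_k(u)=(u^2+g_k(u))/2$.

Concavity gives $|g_k(u)-g_k(u')|\le2\varpi(|u-u'|)$. Thus $W:=W_\infty$ is Hölder continuous of every order below one.

**The realizations.** Suppose that $\ell_1,\dots,\ell_k$ have been chosen. We have $g_k=\varpi$ on $[0,\ell_k/4]$ and $d_k\ge\ell_k^2/32$ elsewhere. So $d_k\ge c_k\varpi$ for some $c_k>0$.

Given $n$, apply Lemma 2(a) to $\max\{d_k,\eta\}$ with $0<\eta<1$. The resulting grid has $T\le n$, and hence $\rho_1\ge c_k\varpi(\rho_1)/n$. Since $\varpi(t)/t\to\infty$ as $t\to0$, this forces $\rho_1\ge\rho_*$ for some $\rho_*>0$ independent of $\eta$. Choose $\eta<c_k\varpi(\rho_*)$. The truncation is then inactive at $\rho_1,\dots,\rho_n$, and we obtain a realization of $W_k$ of size $n$.

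For each of its cells,
$$\frac1T=\frac{|U_i|}{d_k(\rho_i)}\le\int_{U_i}\frac{du}{c_k\varpi(u)}.$$
Summing gives $n/T\le2/c_k$. Choose $n=n_k$ larger than all earlier sizes, with $\ln n_k\ge2/c_k$. Every cell then has length at most $1/T\le(\ln n_k)/n_k$.

Now set $\ell_{k+1}=\min\{\ell_k/4,\rho_1/2\}$. For $u\ge2\ell_{k+1}$ and $j>k$, we have $2\operatorname{dist}(u,E_j)\ge u$. So $g_\infty=g_k$ at $\rho_1,\dots,\rho_{n_k}$, and the matrix just constructed is also a realization of $W$. This completes the induction and proves claim 1. Claim 2 follows from the uniform continuity of $W$.

**Divergence.** Since $W(u,v)\ge uv/2\ge0$ and $\lambda_{\max}\le T$, every realization satisfies
$$[S\mathbf 1]_i\ge\frac{\rho_i}{2T}\sum_j\rho_j=\frac{\rho_i}2\sum_j|U_j|\frac{\rho_j}{d(\rho_j)}.$$
On each interval $E_r$ we have $d(u)=u^2/2$. As $k\to\infty$, the terms of the last sum with $\rho_j\in E_r$ therefore contribute $\int_{E_r}2\,du/u=2\ln2$ in the limit. There are infinitely many disjoint intervals $E_r$, and all terms are nonnegative. Hence the sum tends to infinity. The profile at $u$ is at least $u/2$ times this sum, which proves claim 3. ∎
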